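# Convex penalties with the noise variance as regularization parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Should a regularization parameter be proportional to the noise standard deviation $\sigma$, as in universal thresholding, or to $\sigma^2$, as for a posterior mode? This paper studies the question for arbitrary convex penalties with finite degrees of freedom, in Gaussian white noise with $\sigma\le1$. With parameter $\sigma^\gamma$, every continuous family of noise dependent convex estimators can be reproduced by a single penalty, to any accuracy on compact signal classes, if and only if $\gamma>1$. In dimension $N$, we construct one log-concave prior whose posterior mode attains the minimax rate on every Besov body that is compact in $\ell_2$, for all $\sigma\in[N^{-1/4},1]$. No log-concave prior improves on the exponent $1/4$.

**Keywords**

Threshold, convex penalty, posterior mode, Besov space, adaptation

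## 1 Introduction

Two rules compete in the choice of a threshold. The universal threshold $\sigma\sqrt{2\log N}$ of Donoho and Johnstone [8] is linear in $\sigma$. Bayesian thresholds such as BayesShrink [6] are quadratic. Jansen [11] found both laws in the minimum risk soft threshold of a fixed sparse vector, the first for light noise and the second for heavy noise. He associated the linear law with Besov spaces and the quadratic law with Bayesian models.

Soft thresholding is one instance of the estimator

$$\widehat v=\arg\min_t\ \tfrac12\|w-t\|^2+\lambda(\sigma)J(t), \tag{1}$$

where the convex penalty $J$ does not depend on $\sigma$. The mode of the posterior from a prior density $e^{-J}$ has $\lambda(\sigma)=\sigma^2$. This paper asks what each rule can achieve when $J$ is left free.

Existing results suggest that the Bayesian scaling is a real restriction. Laplace series priors that are not rescaled with $\sigma$ do not adapt to smoothness [1, 2], and their posteriors contract at polynomially suboptimal rates on Besov bodies with $p=1$ [7]. A posterior mean can be written as a penalized least squares estimator [10], but the penalty then depends on $\sigma$.

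For the estimator (1), we find the following.

* With the quadratic rule, one penalty can imitate any given continuous family of noise dependent convex estimators. Among the rules $\sigma^\gamma$, this holds exactly for $\gamma>1$ (Proposition 1). For instance, the quadratic rule can attain Pinsker's constant, while the linear rule cannot if the smoothness is below one (Proposition 2).
* One explicit log-concave prior on $\mathbb R^N$ has a mode that adapts to all compact Besov bodies, without logarithmic loss, for $N^{-1/4}\le\sigma\le1$. The exponent is sharp (Proposition 4).
* Every power rule other than the linear one pays for adaptation with many degrees of freedom on pure noise (Proposition 3). Proposition 5 gives the exact Sobolev rates of the quadratic rule when these are restricted.

The statements in infinite dimension concern penalties with finite degrees of freedom.

The mechanism is that the estimator fits a very small multiple of the noise on a fine resolution level. This costs almost nothing in squared error, but it moves the estimate to a region where $J$ has the slope that suits $\sigma$. Related effects are known for the noise collector [13] and for the implicit ridge penalty produced by irrelevant predictors [12]. Squared $\ell_1$ penalties were used for scale free tuning in [17]. Lower bounds for convex estimators at one noise level appear in [4]. Ours compare two noise levels.

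## 2 Definitions

We observe

$$w_i=v_i+\sigma z_i,\qquad i=1,2,\dots,$$

with $v\in\ell_2$, $0<\sigma\le1$, and independent standard normal $z_i$. Level $j\ge0$ consists of the indices $2^j\le i<2^{j+1}$, and $x_{[j]}$ is the part of $x$ on that level. The projection $P_n$ keeps levels $0,\dots,n$, that is, $N=2^{n+1}-1$ coordinates. We put $\kappa_j=2^{j/2}+j$, and note that

$$E\big(\|z_{[j]}\|-2^{j/2}\big)^2\le 2^{-j}\,\mathrm{Var}\,\|z_{[j]}\|^2=2. \tag{2}$$

A *penalty* is a proper, lower semicontinuous, convex function on $\ell_2$. A penalty on $\mathbb R^N$ is extended by $+\infty$. A *rule* is a positive function $\lambda$ on $(0,1]$. For $x\in\ell_2$, let $\mathrm{prox}_{\lambda J}(x)$ be the minimizer of $\frac12\|x-t\|^2+\lambda J(t)$.

We use these standard facts [3]. If $p=\mathrm{prox}_{\lambda J}(x)$, then $(x-p)/\lambda\in\partial J(p)$, and $\partial J$ is monotone. Both $p$ and $x-p$ are 1-Lipschitz in $x$. Moreover $p=\nabla F(x)$, where

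$$F(x)=\sup_t\big[\langle x,t\rangle-\tfrac12\|t\|^2-\lambda J(t)\big].$$

Every convex $F$ with a 1-Lipschitz gradient satisfies

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(y)-\nabla F(x)\|^2. \tag{3}$$

The estimator based on $N$ observations, its risk, and its degrees of freedom on pure noise are

$$\widehat v_n=\mathrm{prox}_{\lambda(\sigma)J}(P_nw),\qquad R_n(v,\sigma)=E\|\widehat v_n-P_nv\|^2,$$

$$\mathrm{df}_n(\sigma)=\sigma^{-1}E\big\langle P_nz,\mathrm{prox}_{\lambda(\sigma)J}(\sigma P_nz)\big\rangle .$$

For soft thresholding, $\mathrm{df}_n$ is the expected number of noise coefficients that survive. We call $J$ *regular*, for the given rule, if $\mathrm{df}(\sigma)=\limsup_n\mathrm{df}_n(\sigma)$ is finite for every $\sigma$.

**Lemma 1** *If $\mathrm{df}(\sigma)<\infty$, then $\widehat v_n$ converges in mean square, uniformly for $v$ in compact sets.*

**Proof:** Put $x_n=v+\sigma P_nz$. For $m>n$, inequality (3) gives

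$$E\|\nabla F(x_m)-\nabla F(x_n)\|^2\le2\,[EF(x_m)-EF(x_n)].$$

So $\nabla F(x_n)$ converges if the increasing sequence $EF(x_n)$ is bounded. For $v=0$, convexity gives $EF(x_n)\le F(0)+\sigma^2\mathrm{df}_n(\sigma)$. The general case follows from $F(v+y)\le F(y)+\langle\nabla F(y),v\rangle+\frac12\|v\|^2$. Finally $\|P_nw-x_n\|\to0$, and the Lipschitz property gives uniformity. □

We write $\widehat v$ for the limit and $R(v,\sigma)$ for its risk. The function $\sqrt R$ is 1-Lipschitz in $v$.

A *convex method* is a family of estimators $\widetilde v_\sigma$ defined in the same way, with $\lambda(\sigma)J$ replaced by an arbitrary penalty $G_\sigma$. We require finite degrees of freedom for every $\sigma$, and mean square continuity of $\sigma\mapsto\widetilde v_\sigma(v+\sigma z)$ for every $v$.

The Sobolev ellipsoids and Besov bodies are

$$\mathcal E_s=\Big\{v:\sum_i i^{2s}v_i^2\le1\Big\},\qquad \mathcal B=\big\{v:\|v_{[j]}\|_p\le L2^{-j(s+1/2-1/p)}\ \text{for all } j\big\}.$$

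We always assume $0<p\le\infty$ and $s>\max(0,1/p-1/2)$, which is the condition for $\mathcal B$ to be compact. On both sets the minimax risk is of order $\sigma^{r(s)}$, with $r(s)=4s/(2s+1)$ [9, 14].

## 3 Main result

We call a rule *complete* if it has the following property. Let $\widetilde v_\sigma$ be a convex method, let $\Theta_\sigma\subset\ell_2$ be compact sets with $\Theta_\sigma\subset\Theta_{\sigma'}$ for $\sigma'<\sigma$, and let $\delta$ be a positive continuous function on $(0,1]$. Then there is a single regular penalty $J$ such that

$$\sup_{v\in\Theta_\sigma}E\|\widehat v-\widetilde v_\sigma\|^2\le\delta(\sigma)^2\qquad\text{for all }\sigma\in(0,1]. \tag{4}$$

**Proposition 1** *Suppose that $u(\sigma)=\sigma/\lambda(\sigma)$ is continuous and strictly decreasing, and tends to infinity as $\sigma\to0$. Then the rule $\lambda$ is complete. A rule $\lambda(\sigma)=\sigma^\gamma$ with $\gamma>0$ is complete if and only if $\gamma>1$.*

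We prove completeness here. The necessity of $\gamma>1$ is shown in Section 4.

**Proof:**

*Step 1: reduction to finitely many coordinates.* Fix $\sigma_*$. The map $P_n\circ\mathrm{prox}_{G_{\sigma_*}}\circ P_n$ is the 1-Lipschitz gradient of a convex function of $N$ coordinates. By Lemma 1 and continuity, we can choose $n$ and a neighborhood of $\sigma_*$ in which this map, applied to $w$, is within $\delta(\sigma)/2$ of $\widetilde v_\sigma$ in root mean square, uniformly on $\Theta_{\sigma_*/2}$. We take the neighborhood inside $(\sigma_*/2,1]$.

Combine these convex functions by a locally finite partition of unity on $(0,1]$. This gives convex functions $F_\sigma$ with 1-Lipschitz gradients $T_\sigma$, such that

$$\sup_{v\in\Theta_\sigma}E\|T_\sigma(w)-\widetilde v_\sigma\|^2\le\delta(\sigma)^2/4. \tag{5}$$

For $\sigma$ in a compact subset of $(0,1]$, both $F_\sigma(x)$ and $T_\sigma(x)$ involve only a fixed finite set of levels, and are jointly continuous in $(\sigma,x)$.

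*Step 2: a penalty for each noise level.* Let $B$ be a continuous function with $B(\sigma)\ge2\|v\|$ on $\Theta_\sigma$. Consider the event

$$\big|\,\|z_{[j]}\|-2^{j/2}\big|\le j+B(\sigma)/2\qquad\text{for all }j. \tag{6}$$

By (2) and Chebyshev's inequality, we can take $B$ so large that the probability $\pi$ that (6) fails satisfies $4\pi/(1-\pi)\le\delta(\sigma)^2/16$.

Let $X_\sigma$ be the set of finitely supported $x$ with $\|x_{[j]}\|\le\sigma\kappa_j+B(\sigma)$ for all $j$. On the event (6), $P_nw\in X_\sigma$. As in Rockafellar's construction of convex potentials [15], we take a supremum of affine functions:

$$\ell_{\sigma,x}(t)=\langle x-T_\sigma x,t\rangle+\tfrac12\|T_\sigma x\|^2-F_\sigma(x),\qquad \Gamma_\sigma=\sup_{x\in X_\sigma}\ell_{\sigma,x}.$$

Inequality (3) says exactly that $\ell_{\sigma,y}(T_\sigma x)\le\ell_{\sigma,x}(T_\sigma x)$. Hence

$$\Gamma_\sigma(T_\sigma x)=\ell_{\sigma,x}(T_\sigma x)\qquad\text{for }x\in X_\sigma. \tag{7}$$

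Put $H(\sigma)=B(\sigma)+\sup_{x\in X_\sigma}\|T_\sigma x\|$ and

$$A(\sigma,p,a)=\big[\Gamma_\sigma(p)+aH(\sigma)\big]/\lambda(\sigma).$$

For a vector $d$ supported on any single level $j$, the definition of $X_\sigma$ gives

$$\Gamma_\sigma(p+d)/\lambda(\sigma)\le A(\sigma,p,\|d\|)+u(\sigma)\kappa_j\|d\|. \tag{8}$$

*Step 3: separating the noise levels.* Write $u=u(\sigma)$, $u_0=u(\sigma_0)$, $\lambda_0=\lambda(\sigma_0)$ and $\eta_0=\delta(\sigma_0)^2/64$. We construct a convex $\psi$ on $[0,\infty)$ such that

$$A(\sigma,p,a)-A(\sigma_0,p,a)\le\eta_0/\lambda_0+\psi(u)-\psi(u_0)-\psi'(u_0)(u-u_0) \tag{9}$$

for all $\sigma,\sigma_0$, all $p\in T_{\sigma_0}(X_{\sigma_0})$ and all $a\in[0,1]$.

Fix an integer $k$ and consider $u,u_0\le k$. Then $\sigma$ and $\sigma_0$ lie in a compact interval, and $p$ lies in a fixed finite dimensional ball. There $A$ is uniformly continuous, because $\Gamma_\sigma(p)$ is the maximum of a continuous function over a finite product of balls with continuous radii. So the left side of (9) is at most some $C_k$. It is at most $\eta_0/\lambda_0$ when $|u-u_0|\le h_k$, for some $h_k\in(0,1]$.

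Let $\psi(0)=\psi'(0)=0$, and let $\psi''$ be a positive nondecreasing step function with $\psi''(y)\ge2C_k/h_k^2$ for all $k$ and all $y\ge\max(k-2,0)$. Suppose that $k-1<\max(u,u_0)\le k$ and $|u-u_0|>h_k$. The terms with $\psi$ in (9) add up to the integral of $|u-y|\psi''(y)$ over the interval between $u$ and $u_0$. The top part of that interval, of length $h_k$, contributes at least $C_k$. This proves (9).

Since $\psi'$ is convex, $\psi(u)\le u\psi'(u)/2$. By increasing the steps of $\psi''$, we also arrange that

$$\sum_j(j+1)2^{j/2}\|p_{[j]}\|-A(\sigma_0,p,a)\le u_0\psi'(u_0)/4. \tag{10}$$

This is possible because the left side is bounded for $u_0\le k$, and $u_0\ge u(1)>0$.

*Step 4: the single penalty.* For each $\sigma$, choose a level $j=j(\sigma)$ beyond those involved in $T_\sigma$, so large that $a(\sigma)=\psi'(u(\sigma))/\kappa_j$ satisfies

$$a(\sigma)\le1,\qquad a(\sigma)^2+2a(\sigma)\big[H(\sigma)+B(\sigma)+2j\big]\le\delta(\sigma)^2/32. \tag{11}$$

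We can take $j(\sigma)$ bounded on compact subsets of $(0,1]$. Then the positive numbers

$$\omega_j=\min\big(j+1,\ \inf\{u(\sigma)/4:j(\sigma)\ge j\}\big)$$

tend to infinity. Define

$$\Lambda(t)=\sum_j\omega_j2^{j/2}\|t_{[j]}\|,\qquad J=\max\Big(\Lambda,\ \sup_{0<\sigma\le1}\big[\Gamma_\sigma/\lambda(\sigma)-\psi(u(\sigma))\big]\Big).$$

This function is convex and lower semicontinuous. It is proper by (12) below.

*Step 5: the estimator.* Let the noise level be $\sigma_0$ and let $v\in\Theta_{\sigma_0}$. Put $j=j(\sigma_0)$ and $a=a(\sigma_0)$, take $n\ge j$, and assume (6). Set

$$x=P_nw,\qquad p=T_{\sigma_0}x,\qquad d=a\,w_{[j]}/\|w_{[j]}\|,\qquad \tau=\kappa_ja=\psi'(u_0).$$

We claim that

$$J(p+d)\le A(\sigma_0,p,a)+u_0\tau-\psi(u_0)+\eta_0/\lambda_0. \tag{12}$$

For the supremum over $\sigma$, this follows from (8) and (9). For $\Lambda$, it follows from (10), together with $\Lambda(d)\le u_0\tau/4$ and $\psi(u_0)\le u_0\tau/2$.

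The estimator $\widehat v_n$ minimizes $Q(t)=\frac12\|t-x\|^2+\lambda_0J(t)+\lambda_0\psi(u_0)$. Put $Q_0=\frac12\|p-x\|^2+\Gamma_{\sigma_0}(p)$. By (7), for every $t$,

$$Q(t)\ge\tfrac12\|t-x\|^2+\ell_{\sigma_0,x}(t)=Q_0+\tfrac12\|t-p\|^2.$$

On the other hand, (12) and $p_{[j]}=0$ give

$$Q(p+d)\le Q_0+\eta_0+\tfrac12a^2+a\big[H(\sigma_0)+\sigma_0\kappa_j-\|w_{[j]}\|\big].$$

By (6), $\sigma_0\kappa_j-\|w_{[j]}\|\le2j+B(\sigma_0)$. Since $Q(\widehat v_n)\le Q(p+d)$, condition (11) yields $\|\widehat v_n-p\|\le\delta(\sigma_0)/4$.

So $f=(\|\widehat v_n-p\|-\delta(\sigma_0)/4)_+$ vanishes with probability at least $1-\pi$. It is a 2-Lipschitz function of $P_nz$, and its gradient vanishes almost everywhere on $\{f=0\}$. The Gaussian Poincaré inequality gives

$$Ef^2\le E\|\nabla f\|^2+(Ef)^2\le4\pi+\pi Ef^2.$$

Hence $Ef^2\le\delta(\sigma_0)^2/16$. Together with (5), this proves (4) for $\widehat v_n$, for every $n\ge j$.

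*Step 6: regularity.* Since $J\ge\Lambda$, the function $F$ associated with $\lambda J$ satisfies

$$F(2\sigma P_nz)\le\tfrac12\sum_j\big(2\sigma\|z_{[j]}\|-\lambda\omega_j2^{j/2}\big)_+^2 .$$

The right side is integrable, because $\omega_j\to\infty$. By convexity,

$$\sigma^2\mathrm{df}_n(\sigma)\le EF(2\sigma P_nz)-EF(\sigma P_nz)\le EF(2\sigma P_nz)-F(0).$$

So $J$ is regular, and we may let $n\to\infty$. □

For this penalty, $\widehat v$ is an actual minimizer of $\frac12\|t\|^2-\langle w,t\rangle+\lambda J(t)$. Indeed, almost surely $\|w_{[j]}\|=O(2^{j/2})$, so that $|\langle P_nw,t\rangle|\le C\|t\|+\lambda\Lambda(t)/2$ with a random $C$ independent of $n$. The minimizers therefore stay in a set where $\Lambda$ is bounded, and on such sets $\langle P_nw,t\rangle$ converges uniformly.

## 4 The linear rule and other powers

Let $R_s^*(\sigma)$ denote the minimax risk on $\mathcal E_s$.

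**Proposition 2** *If $\lambda(\sigma)=\sigma^\gamma$ with $\gamma>1$, then for every $s>0$ there is a regular penalty with $\sup_{\mathcal E_s}R(v,\sigma)\sim R^*_s(\sigma)$ as $\sigma\to0$. If $\lambda(\sigma)=\sigma$ and $0<s<1$, there is none.*

**Proof:** We recall Pinsker's theorem [14]. Let $f(y)=\min(1,y^{s/2})$. Let $V$ have independent centered normal coordinates with variances $\sigma^2(f(i/m)^{-2}-1)$. Here $m=m(\sigma)$ is chosen so that $q=\sum i^{2s}V_i^2$ has mean one, and $m\sim c_s\sigma^{-2/(2s+1)}$. The Bayes estimator is $(L_\sigma w)_i=(1-f(i/m)^2)w_i$. Its Bayes risk equals its maximum risk on $\mathcal E_s$, and this is asymptotic to $R_s^*(\sigma)\asymp\sigma^2m$.

The filters $L_\sigma$ form a convex method. So the first claim follows from completeness, with $\delta(\sigma)=\sigma$.

Now let $s<1$, and suppose that a regular $J$ is asymptotically minimax with the linear rule. We have $E\|V\|^4=O(\sigma^4m^2)$, $\mathrm{Var}\,q=O(1/m)$, and

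$$\mathrm{dist}(V,\mathcal E_s)\le\|V\|\min(1,|q-1|).$$

Hence $E\,\mathrm{dist}(V,\mathcal E_s)^2=o(\sigma^2m)$. As $\sqrt R$ is Lipschitz, the Bayes risk of $\widehat v$ is at most $(1+o(1))R_s^*(\sigma)$. The excess Bayes risk is the mean squared distance to the Bayes estimator. So, under the marginal law of $w$,

$$E\|\widehat v-L_\sigma w\|^2=o(\sigma^2m). \tag{13}$$

That law is realized by $w_i=\sigma\zeta_i/f(i/m)$, with independent standard normal $\zeta_i$. With $g=1/f-f$,

$$(L_\sigma w)_i=\sigma g(i/m)\zeta_i,\qquad (w-L_\sigma w)_i/\sigma=f(i/m)\zeta_i.$$

Fix $h>0$, and use the same $\zeta$ at the noise level $\sigma'=e^{-h(s+1/2)}\sigma$, for which $m'/m\to e^h$. Monotonicity of $\partial J$ gives

$$\big\langle(P_nw-\widehat v_n)/\sigma-(P_nw'-\widehat v_n')/\sigma',\ \widehat v_n-\widehat v_n'\big\rangle\ge0.$$

The $\zeta_i$ with $i>m'$ cancel in the first factor. The two factors have root mean square norms $O(\sqrt m)$ and $O(\sigma\sqrt m)$. Take expectations, let $n\to\infty$, and use (13):

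$$\sum_i\big[f(i/m)-f(i/m')\big]\big[\sigma g(i/m)-\sigma'g(i/m')\big]\ge-o(\sigma m).$$

After division by $\sigma m$, the Riemann sums converge, and we find

$$I(h)=\int_0^\infty\big[f(y)-f(e^{-h}y)\big]\big[g(y)-e^{-h(s+1/2)}g(e^{-h}y)\big]\,dy\ge0.$$

For small $h$, the two brackets are $O(hy^{s/2})$ and $O(hy^{-s/2})$, and they vanish for $y>e^h$. By dominated convergence,

$$\lim_{h\to0}\frac{I(h)}{h^2}=\frac s4\int_0^1\big[s+1-(3s+1)y^s\big]\,dy=\frac{s^2(s-1)}{4(s+1)}<0,$$

which is a contradiction. □

We turn to adaptation. An estimator that attains the minimax rates on both $\mathcal E_\beta$ and $\mathcal E_\alpha$, with $\alpha>\beta$, satisfies

$$\sup_{v\in\mathcal E_\beta}R(v,\sigma)=O(\sigma^{r(\beta)}),\qquad R(0,\sigma)=o(\sigma^{r(\beta)}). \tag{14}$$

**Proposition 3** *Let $\lambda(\sigma)=\sigma^\gamma$ with $0<\gamma\ne1$. If a regular penalty satisfies (14), then $\mathrm{df}(\sigma)\ge c\,\sigma^{-2/(2\beta+1)}$ for some $c>0$ and all small $\sigma$. If $\gamma<1$ and $\beta<1/2$, no regular penalty satisfies (14).*

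The proof rests on a lemma. It says that a penalty which removes noise of size $\sigma_0$ acts, at noise level $\sigma$, like a threshold of size at least $\sigma_0\lambda(\sigma)/\lambda(\sigma_0)$.

**Lemma 2** *Let $j\le n$, $M=2^j$, and suppose $\vartheta=\sigma_0\lambda(\sigma)/\lambda(\sigma_0)\ge\sigma$. Assume that $R_n(0,\sigma_0)\le M\min(\vartheta,\sigma_0)^2/400$. Assume also that $R_n(v,\sigma)\le M\vartheta^2/400$ for every $v$ with entries $\pm\vartheta$ on level $j$ and zeros elsewhere. Then $\mathrm{df}_n(\sigma_0)\ge M\vartheta/(2\sigma_0)$.*

**Proof:** All noise vectors are truncated by $P_n$. Write $\lambda,\lambda_0$ for the two parameters, and put $u=\sigma/\lambda$ and $u_0=\sigma_0/\lambda_0$. Then $u\le u_0$.

Let $z'$ equal $z$ off level $j$, and let it be an independent copy on level $j$. Let $v=\vartheta\,\mathrm{sign}(z'_{[j]})$, which is independent of $z$. Put

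$$x=\mathrm{prox}_{\lambda_0J}(\sigma_0z'),\qquad y=\mathrm{prox}_{\lambda J}(v+\sigma z),\qquad e=y-v,$$

and let $\varepsilon_0^2=E\|x\|^2$ and $\varepsilon^2=E\|e\|^2$. Monotonicity of $\partial J$ gives

$$E\langle u_0z'-uz,\,y-x\rangle\le E\langle x/\lambda_0-e/\lambda,\,y-x\rangle\le\Big(\frac{\varepsilon_0}{\lambda_0}+\frac{\varepsilon}{\lambda}\Big)\big(\vartheta\sqrt M+\varepsilon+\varepsilon_0\big).$$

Let $z^\circ$ be the common part of $z$ and $z'$. Proximal maps are monotone, so conditioning on the other variables shows that $E\langle z^\circ,y\rangle\ge0$ and $E\langle z,x\rangle=E\langle z^\circ,x\rangle\ge0$. Furthermore,

$$E\langle z',x\rangle=\sigma_0\mathrm{df}_n(\sigma_0),\qquad E\langle z'_{[j]},y\rangle\ge\sqrt{2/\pi}\,M\vartheta-\sqrt M\varepsilon,\qquad E\langle z_{[j]},y\rangle\le\sqrt M\varepsilon .$$

Dividing by $u_0$, we obtain

$$\sqrt{2/\pi}\,M\vartheta-2\sqrt M\varepsilon-\sigma_0\mathrm{df}_n(\sigma_0)\le\Big(\frac{\varepsilon_0}{\sigma_0}+\frac\varepsilon\vartheta\Big)\big(\vartheta\sqrt M+\varepsilon+\varepsilon_0\big)\le0.11\,M\vartheta .$$

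Since $2\sqrt M\varepsilon\le0.1\,M\vartheta$, the lemma follows. □

**Proof of Proposition 3:**

Put $r=r(\beta)$. For small $\vartheta$, let $M(\vartheta)$ be the largest power of two with $(2M)^{2\beta}M\vartheta^2\le1$. Then the vectors $v$ in Lemma 2 belong to $\mathcal E_\beta$, and $M(\vartheta)\vartheta^2\asymp\vartheta^r$.

Take $\sigma=K^{1/(\gamma-1)}\sigma_0$, so that $\vartheta=K\sigma$. Given $C_0$, fix $K\ge1$ so large that $M(\vartheta)\vartheta^2\ge400\,C_0\sigma^r$. The numbers $\sigma,\sigma_0,\vartheta$ now have fixed ratios. Lemma 2 therefore gives a $c>0$, depending only on $C_0,\beta,\gamma$, such that for $\sigma_0\le c$ and $2^n\ge\sigma_0^{-2}$,

$$\sup_{\mathcal E_\beta}R_n(v,\sigma)\le C_0\sigma^r\ \text{ and }\ R_n(0,\sigma_0)\le c\sigma_0^r\quad\Longrightarrow\quad\mathrm{df}_n(\sigma_0)\ge c\sigma_0^{r-2}. \tag{15}$$

Letting $n\to\infty$ proves the first claim, since $r-2=-2/(2\beta+1)$.

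Now let $\gamma<1$. Let $x$ and $x'$ be the estimates from $\sigma P_nz$ and $\frac\sigma2P_nz$, and let primes refer to the level $\sigma/2$. By monotonicity,

$$(u-u')\langle P_nz,x-x'\rangle\ge\langle x/\lambda-x'/\lambda',x-x'\rangle,\qquad u-u'=(1-2^{\gamma-1})\sigma/\lambda>0.$$

Consequently $\tau(\sigma)=\sigma\,\mathrm{df}(\sigma)$ satisfies

$$\tau(\sigma/2)\le\tau(\sigma)+C\big[R(0,\sigma)+R(0,\sigma/2)\big]/\sigma=\tau(\sigma)+o(\sigma^{r-1}).$$

If $\beta<1/2$, then $r<1$, and summation gives $\tau(\sigma)=o(\sigma^{r-1})$ along $\sigma=2^{-k}$. This contradicts the first claim. □

These two results finish the proof of Proposition 1. A complete rule can imitate Pinsker's filters, which excludes $\gamma=1$. It can also imitate the convex method $G_\sigma=\sigma\Omega$ of the next section, which satisfies (14) for every $\beta$. This excludes $\gamma<1$.

## 5 The quadratic rule in Bayesian models and Besov spaces

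The penalty in Proposition 1 may use very fine levels. For Besov bodies there is an explicit penalty, and we can determine how many observations are needed.

Let $|x|_{(1)}\ge|x|_{(2)}\ge\dots$ be the ordered absolute values of a vector $x$. For level $j$, define

$$b_{ji}^2=10\log(e2^j/i),\qquad \rho_{jk}^2=\sum_{i\le k}b_{ji}^2\le20\,k\log(e2^j/k),\qquad \rho_{j0}=0,$$

$$K_j=\Big\{x\in\mathbb R^{2^j}:\ \|x\|\le\kappa_j,\ \ \sum_{i\le k}|x|_{(i)}^2\le\rho_{jk}^2\ \text{ for all }k\Big\}.$$

This is a symmetric convex body that contains the unit ball. Let $\Omega_j(t)=\max_{x\in K_j}\langle x,t\rangle$, and put

$$\Omega(t)=\sum_j\Omega_j(t_{[j]}),\qquad J_*=\tfrac12\Omega^2 .$$

The weights $b_{ji}$ come from complexity penalties [5] and from SLOPE [16]. The bound $\kappa_j$ is deliberately tight, as it lets the estimator detect $\sigma$. On $\mathbb R^N$, the function $e^{-J_*}$ is proportional to a log-concave prior density. With $\lambda=\sigma^2$, the estimator $\widehat v_n$ is its posterior mode.

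**Proposition 4** *Let $\lambda(\sigma)=\sigma^2$ and $N=2^{n+1}-1$.*

*(a) For every compact Besov body $\mathcal B$ there is a $C$, independent of $N$, such that the penalty $J_*$ satisfies*

$$\sup_{v\in\mathcal B}R_n(v,\sigma)\le C\sigma^{r(s)}\qquad\text{for all }\sigma\in[N^{-1/4},1].$$

*Moreover $\mathrm{df}(\sigma)=O(\sigma^{-2})$, and the same risk bound holds for $R(v,\sigma)$ for all $\sigma\in(0,1]$.*

*(b) For every $\nu>1/4$ there are $0<\beta<\alpha$ with the following property. No sequence of penalties on $\mathbb R^N$ attains the minimax rates on both $\mathcal E_\beta$ and $\mathcal E_\alpha$ for all $\sigma\in[N^{-\nu},1]$, with constants independent of $N$.*

By Proposition 3, a regular penalty that adapts to all ellipsoids with the quadratic rule has $\mathrm{df}(\sigma)\ge\sigma^{-2+o(1)}$. So $J_*$ also has the smallest possible exponent for its degrees of freedom.

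We first analyze the penalty $\theta\Omega$. Call $z_{[j]}$ *typical* if $\|z_{[j]}\|\le\kappa_j$ and $|z_{[j]}|_{(i)}\le b_{ji}$ for all $i$. A typical vector lies in $K_j$. Put $Y_j=0$ if $z_{[j]}$ is typical, $Y_j=\|z_{[j]}\|$ otherwise, and $Y^2=\sum_jY_j^2$. Let $e_k(x)$ be the distance from $x$ to the vectors with at most $k$ nonzero entries, and define

$$S(v,\theta)=\sum_j\min_{0\le k\le2^j}\big[e_k(v_{[j]})^2+\theta^2\rho_{jk}^2\big].$$

**Lemma 3** *We have $EY^2<\infty$, and $\sup_{\mathcal B}S(v,\theta)\le C\theta^{r(s)}$ for $\theta\le1$. For all $\theta\ge\sigma$ and $0\le k\le2^j$,*

$$\|\mathrm{prox}_{\theta\Omega_j}(w_{[j]})-v_{[j]}\|\le e_k(v_{[j]})+4\theta\rho_{jk}+\sigma Y_j. \tag{16}$$

**Proof:** Put $M=2^j$. A union bound over subsets of size $i$ gives

$$P\big(|z_{[j]}|_{(i)}>b_{ji}\big)\le(eM/i)^{-4i}\le M^{-4}.$$

By Gaussian concentration, $P(\|z_{[j]}\|>\kappa_j)\le e^{-j^2/2}$. So $EY_j^2\le\sqrt3M(M^{-3}+e^{-j^2/2})^{1/2}$, which is summable.

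For the bound on $S$ we may take $p\le2$, since the other bodies are contained in those with $p=2$. Choose $j_0$ with $2^{j_0}\asymp\theta^{-2/(2s+1)}$. Take $k=2^j$ for $j\le j_0$, and $k=\lfloor2^{j_0}/l^3\rfloor$ for $j=j_0+l$. Then $\sum_j\rho_{jk}^2=O(2^{j_0})$. From $e_k(x)\le(k+1)^{1/2-1/p}\|x\|_p$ we get

$$e_k(v_{[j_0+l]})^2\le L^2\,2^{-2j_0s}\,2^{-2l(s+1/2-1/p)}\,l^{3(2/p-1)},$$

which is summable in $l$. Both contributions to $S$ are $O(\theta^{r(s)})$.

For (16), we drop the level index. The error is 1-Lipschitz in $v$ and $\sigma$-Lipschitz in $z$, and the zero vector is typical. So we may assume that $z$ is typical and that $v$ is supported on a set $I$ of size $k$. The estimate is $x=w-y$, where $y$ is the projection of $w$ onto $\theta K_j$. On $I$ we have $\|x_I-v_I\|\le\sigma\|z_I\|+\|y_I\|\le2\theta\rho_{jk}$.

Let $z^\circ$ be $z_{I^c}$ with its $k$ largest entries in absolute value set to zero, and let $c=(1-\rho_{jk}^2/\kappa_j^2)_+^{1/2}$. The $i$-th largest nonzero entry of $|z^\circ|$ is at most $b_{j,k+i}$, and the weights decrease. Hence $y_I+c\sigma z^\circ$ satisfies the partial sum constraints of $\theta K_j$. By the choice of $c$, it also has norm at most $\theta\kappa_j$. Since $y$ is the closest point of $\theta K_j$ to $w$,

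$$\|x_{I^c}\|\le\sigma\|z_{I^c}-cz^\circ\|\le\sigma\rho_{jk}+\sigma(1-c)\kappa_j\le2\sigma\rho_{jk}.$$

This proves (16). □

It follows that the penalty $\Omega$ with the linear rule attains the minimax rate on every $\mathcal B$, with $R(0,\sigma)\le\sigma^2EY^2$ and $\mathrm{df}(\sigma)\le EY^2$. So the linear rule adapts with a bounded number of degrees of freedom. By homogeneity, this estimator is $\sigma$ times its value for the signal $v/\sigma$ at noise level one, so it is continuous in $\sigma$. It is the convex method used at the end of Section 4.

**Proof of Proposition 4:**

(a) Write $x=\widehat v_n$. By the chain rule, $x=\mathrm{prox}_{\theta\Omega}(P_nw)$, with the random threshold $\theta=\sigma^2\Omega(x)$. Since $\Omega$ is a norm, $\theta\Omega(x)=\langle P_nw-x,x\rangle$. Also $\langle P_nz,x\rangle\le(1+Y)\Omega(x)$. Therefore $\theta^2\le\sigma^2\|v\|^2/4+\sigma(1+Y)\theta$, and so

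$$\theta\le\sigma(1+Y+\|v\|/2). \tag{17}$$

For $v=0$, this gives $\mathrm{df}_n(\sigma)\le\sigma^{-2}E(1+Y)^2$. On the event $\theta\ge\sigma$, Lemma 3 and (17) give

$$\|x-P_nv\|^2\le C\big[(1+Y+\|v\|)^2S(v,\sigma)+\sigma^2Y^2\big].$$

The expectation is $O(\sigma^{r(s)})$, uniformly on $\mathcal B$.

It remains to show that $\theta$ cannot fall noticeably below $\sigma$. Suppose that $\Delta=1-\theta/\sigma>0$, and put $y=\mathrm{prox}_{\sigma\Omega}(P_nw)$. Adding the subgradient inequalities at $x$ and $y$, and using $\Omega(x)\le1/\sigma$, we find

$$\|x-y\|^2\le(\sigma-\theta)\big[\Omega(x)-\Omega(y)\big]\le\Delta.$$

On the finest level, the residual belongs to $\theta K_n$. Hence

$$\theta\kappa_n\ge\|w_{[n]}-x_{[n]}\|\ge\sigma\|z_{[n]}\|-\|y-P_nv\|-\sqrt\Delta .$$

The assumption $\sigma\ge N^{-1/4}$ gives $1/(\sigma\kappa_n)\le\sqrt2\,\sigma$. Therefore

$$\Delta\le\frac{\big|\kappa_n-\|z_{[n]}\|\big|}{\kappa_n}+\sqrt2\,\sigma\big(\|y-P_nv\|+\sqrt\Delta\big),$$

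and so

$$\Delta\le2\,\frac{\big|\kappa_n-\|z_{[n]}\|\big|}{\kappa_n}+4\sigma^2+\|y-P_nv\|^2 .$$

By (2), the first term has expectation at most $2(n+2)2^{-n/2}=O(\sigma^2\log(e/\sigma))$. By Lemma 3, the last term has expectation $O(\sigma^{r(s)})$. Since $\|x-P_nv\|^2\le2\Delta+2\|y-P_nv\|^2$ and $r(s)<2$, the bound on $R_n$ follows. Letting $n\to\infty$ gives the bound on $R$.

(b) We may assume $\nu<1/2$. Suppose that such penalties exist for a pair $\beta<\alpha$, and take $\sigma_0=N^{-\nu}$. For large $N$, all hypotheses of (15) hold, with $\sigma=K\sigma_0$. Together with the Cauchy–Schwarz inequality, this gives

$$c\,\sigma_0^{r(\beta)-2}\le\mathrm{df}_n(\sigma_0)\le\sigma_0^{-1}\sqrt{NR_n(0,\sigma_0)}\le C\sqrt N\,\sigma_0^{r(\alpha)/2-1}.$$

Hence $\nu\,[2+r(\alpha)-2r(\beta)]\le1$. The bracket tends to $4$ as $\alpha\to\infty$ and $\beta\to0$. For $\nu>1/4$, a suitable pair therefore gives a contradiction. □

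If we do not allow excess degrees of freedom, the quadratic rule loses its ability to adapt. The loss can be computed exactly.

**Proposition 5** *Let $\lambda(\sigma)=\sigma^2$ and $0<\beta<\alpha$. If a regular penalty satisfies $R(0,\sigma)+\sigma^2\mathrm{df}(\sigma)=O(\sigma^{r(\alpha)})$, then for some $c>0$ and all small $\sigma$,*

$$\sup_{v\in\mathcal E_\beta}R(v,\sigma)\ge c\,\sigma^{4\beta/(\alpha+\beta+1)}.$$

*The penalty $\sum_j2^{j(\alpha+1/2)}\Omega_j(t_{[j]})$ satisfies the hypothesis and attains this rate.*

The same exponent is known for the posterior of an oversmoothing Laplace series prior [1, 2]. Here it is a bound for all convex penalties that meet the hypothesis.

**Proof:** For large real $m$, put $\vartheta=m^{-\beta-1/2}$, $\sigma_0=Km^{-\alpha-1/2}$ and $\sigma=\sqrt{\vartheta\sigma_0}$. Every small $\sigma$ arises in this way, and $\sigma_0<\sigma<\vartheta$. Let $M=M(\vartheta)\asymp m$. For a large constant $K$, both $R(0,\sigma_0)/\sigma_0^2$ and $\mathrm{df}(\sigma_0)$ are below $M/400$. The conclusion of Lemma 2 then fails for large $n$. So some $v\in\mathcal E_\beta$ has $R(v,\sigma)\ge M\vartheta^2/400\asymp m^{-2\beta}$, which is the lower bound.

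The stated penalty acts on level $j$ with parameter $\theta_j=\sigma^22^{j(\alpha+1/2)}$. A level with $\theta_j<\sigma$ has error at most $\sigma(\|z_{[j]}\|+\kappa_j)$ and at most $2^j$ degrees of freedom. These levels contribute $O(\sigma^{r(\alpha)})$ to both $R$ and $\sigma^2\mathrm{df}$. By (16), the other levels contribute $O(\sigma^2)$ to both at $v=0$. On $\mathcal E_\beta$, they add to the risk at most

$$C\sigma^2+C\sum_j\min(2^{-2j\beta},2^j\theta_j^2)=O\big(\sigma^{4\beta/(\alpha+\beta+1)}\big).$$

This term dominates $\sigma^{r(\alpha)}$, because $\beta<\alpha$. □

## 6 An illustration

The quadratic rule can produce the universal threshold itself. Let $a_i=\sqrt{2\log(i+1)}$, fix any $c>0$, and take

$$J(t)=\frac c2\Big(\sum_ia_i|t_i|\Big)^2,\qquad\lambda(\sigma)=\sigma^2.$$

This penalty is regular by the argument for (17), since $\sup_i|z_i|/a_i$ is square integrable. The optimality condition asks for soft thresholding of $w_i$ at $\theta a_i$, where

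$$\theta=c\,\sigma^2U(\theta),\qquad U(\theta)=\sum_ia_i\big(|w_i|-\theta a_i\big)_+. \tag{18}$$

Almost surely $\limsup_i|w_i|/a_i\le\sigma$, so $U(\theta)$ is a finite sum for every $\theta>\sigma$. On the other hand, the independent events $|w_i|\ge\sigma(a_i+1/a_i)$ have probabilities at least a constant times $1/(ia_i)$. Infinitely many of them occur, and each adds at least $\sigma$ to $U(\sigma)$. Thus $U(\theta)\to\infty$ as $\theta\downarrow\sigma$, and (18) has a unique root $\theta>\sigma$. The resulting estimate has finite support, and it equals $\widehat v_n$ for all large $n$.

For $\eta>0$,

$$\sigma U\big((1+2\eta)\sigma\big)\le\sum_i\sigma a_i\big(|v_i|-\eta\sigma a_i\big)_++\sigma^2\sum_ia_i\big(|z_i|-(1+\eta)a_i\big)_+ .$$

The terms of the first sum are bounded by $v_i^2/(4\eta)$, and the second sum is almost surely finite. So the right side tends to zero with $\sigma$. By (18), $\theta/\sigma\to1$ in probability.

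Whatever the constant $c$ and the signal $v\in\ell_2$, the threshold on coefficient $i$ is therefore asymptotic to $\sigma\sqrt{2\log(i+1)}$. The factor $\sqrt2$ is supplied by the noise, since rescaling the weights only changes $c$.

## 7 Conclusion

Once the penalty is free, the dependence of the parameter on $\sigma$ no longer determines the dependence of the effective threshold on $\sigma$. In white noise with $\sigma\le1$, the quadratic rule with a fixed penalty can imitate every convex method on compact classes, and the linear rule cannot. With $N$ observations, the mode from one log-concave prior adapts to all compact Besov bodies as long as the noise is heavy enough, in the sense that $\sigma\ge N^{-1/4}$, and this exponent is sharp.

The advantage of the linear rule lies in its degrees of freedom. It is the only power rule that can adapt while keeping them bounded on pure noise.

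These results concern posterior modes, and make no claim about the contraction of the corresponding posteriors. We have not determined whether the linear rule can attain Pinsker's constant for $s\ge1$.

## References

[1] S. Agapiou, I. Castillo, and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

[2] S. Agapiou, M. Dashti, and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli*, 27, 2021.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[4] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[5] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

[6] S. G. Chang, B. Yu, and M. Vetterli. Adaptive wavelet thresholding for image denoising and compression. *IEEE Transactions on Image Processing*, 9(9):1532–1546, 2000.

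[7] E. Dolera, S. Favaro, and M. Giordano. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981, revised version.

[8] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[9] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26:879–921, 1998.

[10] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59(5):2405–2410, 2011.

[11] M. Jansen. Minimum risk thresholds for data with heavy noise. Manuscript, September 2005.

[12] D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21, 2020.

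[13] M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka. The noise collector for sparse recovery in high dimensions. *Proceedings of the National Academy of Sciences*, 117, 2020.

[14] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133, 1980.

[15] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

[16] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44:1038–1068, 2016.

[17] G. Yu and J. Bien. Estimating the error variance in a high-dimensional linear model. *Biometrika*, 106:533–546, 2019.
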